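# UNBIASED DENSITY ESTIMATES: ON THE NECESSITY OF ANALYTICITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. No nonnegative density estimate is unbiased for all densities, although a few small classes have unbiased estimates. We ask what happens when the density $f$ is known except for its location. Under a mild condition on the tails, an unbiased estimate that is itself a density exists only if $f$ is analytic in a strip. Thus no compactly supported $f$ has one, whatever the sample size. Analyticity is not enough. For a dense class of analytic densities, we show that such an estimate exists if and only if one of the complex singularities closest to the real line has order at least one. In particular, Student's density has one if and only if it has at least one degree of freedom. Variable kernel estimates, which need not integrate to one, escape the obstruction.

KEYWORDS AND PHRASES. Density estimation, unbiasedness, location family, Hardy space, variable kernel estimate.

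MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07. Secondary 62F10, 30H10.

RUNNING HEAD: UNBIASED DENSITY ESTIMATES

## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent with common density $f(x-\theta)$, where $f$ is known and $\theta\in\mathbb R$ is not. An estimate is a real Borel function $f_n(x)=f_n(x;X_1,\ldots,X_n)$. It is *unbiased at* $\theta$ if $\mathbf E_\theta\int|f_n|<\infty$ and
$$\mathbf E_\theta f_n(x)=f(x-\theta)\quad\text{for almost all }x,$$
and *unbiased* if this holds at every $\theta$. It is *proper* if it is a density for every sample. It has *bounded mass* if $\int|f_n|\le M$ for every sample and some constant $M$. Bounded mass allows negative values, as with higher order kernels.

Rosenblatt (1956) proved that no nonnegative estimate is unbiased for all densities. Devroye and Lugosi (2000), after showing that zero-bias variable bandwidths cannot be tuned, asked which classes are too large for unbiased estimation. They proved that if the minimax L1 risk $R_m$ of a uniformly bounded class satisfies $\sqrt mR_m\to\infty$, then $\int\sqrt{\mathbf Ef_n^2}$ is unbounded over the class for every unbiased estimate. On the positive side they list two examples: the normal family, and a class of densities with compactly supported characteristic functions.

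Both examples consist of entire functions. Is this a coincidence? Location families allow us to separate the question from that of size. For example, the translates of one of the bounded increasing convex densities of Devroye and Lugosi have minimax risk $O(1/m)$, so their theorem says nothing about them.

We show that it is not a coincidence. If $f$ has analytic tails (for instance, if they vanish), an unbiased estimate of bounded mass forces $f$ to be analytic in a strip. Thus, for proper estimates, Rosenblatt's conclusion already holds for small translates of any single compactly supported density, however smooth. Furthermore, if $|\Im z|<\gamma$ is the widest such strip and the tails continue beyond it, then necessarily
$$\sup_{|y|<\gamma}\int|f(x+iy)|\,dx=\infty. \tag{1}$$
Under regularity conditions, (1) is also sufficient for a proper unbiased estimate to exist. This settles the problem for all positive rational densities and all finite mixtures of Student densities, among others. In both the Student and the symmetric stable families, the boundary falls exactly at the Cauchy density. Finally, we construct data-based variable bandwidths that are exactly unbiased for location families with no proper unbiased estimate.

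The closest earlier work is that of Lumelskii and Sapozhnikov (1969) and Seheult and Quesenberry (1971). When there is a complete sufficient statistic, their approach reduces existence to the absolute continuity of the law of $X_1$ given that statistic. This covers the normal case of Kolmogorov (1950), but location families rarely have such a statistic. Bickel and Lehmann (1969) treat convex families, and Liu and Brown (1993) mainly treat singular problems. For location families, Bondesson (1975) studied minimum variance estimation by Fourier methods, and Klebanov (1978) found the optimal equivariant density estimate. We know of no earlier result linking the existence of an unbiased estimate to the singularities of $f$.

Sampling from a proper unbiased estimate produces a point with exactly the law of $X_1$ without copying an observation. Bi et al. (2026) study the bias caused by forbidding copies in a different model. Analyticity is also the dividing line in the simulation theorem of Nacu and Peres (2005). There it is inherited from a likelihood that is polynomial in the parameter, whereas our likelihood need not be continuous.

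## 2. The main result.

Function spaces are complex, and $\|\cdot\|$ is the $L_1$ norm. We write $\tau_\theta g=g(\cdot-\theta)$, $\hat g(\xi)=\int e^{i\xi x}g(x)dx$ and $\varphi=\hat f$.

For $\gamma>0$, the Hardy class $\mathcal H_\gamma$ consists of the functions that agree almost everywhere on $\mathbb R$ with a function $g$ holomorphic on $|\Im z|<\gamma$ and satisfying $\sup_{|y|<\gamma}\int|g(x+iy)|dx<\infty$. We set $\mathcal H_0=L_1$.

We say that $f$ has *analytic tails of width* $\beta>0$ if, for some $R$, its restriction to $|x|>R$ extends holomorphically to $\{|\Re z|>R,\ |\Im z|<\beta\}$ with
$$\sup_{|y|<\beta}\int_{|x|>R}|f(x+iy)|\,dx<\infty .$$
This places no condition on $f$ in $[-R,R]$.

THEOREM 1. *Let $0\le\gamma<\beta$, and let $f\in\mathcal H_\gamma$ be a density with analytic tails of width $\beta$. Suppose that, for some $n$, an estimate of bounded mass is unbiased at every $\theta$ in an open interval. Then $f\in\mathcal H_{\gamma'}$ for some $\gamma'>\gamma$.*

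The case $\gamma=0$ gives analyticity. It rules out all compactly supported densities, as well as the gamma, Laplace, Pareto and lognormal densities. The case $\gamma>0$ gives (1).

The proof uses two lemmas. The first collects standard facts about Hardy classes.

LEMMA 1. *For a density $f$ and $\gamma>0$, the following are equivalent.*

A. $f\in\mathcal H_\gamma$.

B. *$e^{\gamma\xi}\varphi(\xi)$ is the Fourier transform of a finite complex measure.*

C. *There is a continuous map $F:\{|\Im\theta|\le\gamma\}\to L_1$, holomorphic in the interior, with $\widehat{F(\theta)}(\xi)=e^{i\theta\xi}\varphi(\xi)$.*

PROOF. Assume A. By Cauchy's theorem, $f(\cdot+iy)$ has transform $e^{y\xi}\varphi(\xi)$. A weak\* limit as $y\uparrow\gamma$ gives B.

Assume B, with measure $\mu$. Let $\chi$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. As $\chi(\xi)e^{\gamma\xi}$ is a Schwartz function, $\chi\hat\mu$ is the transform of an $L_1$ function. By the F. and M. Riesz theorem, a finite measure whose transform vanishes on a half-line is absolutely continuous. Applying this to $(1-\chi)\hat\mu$, we see that $\mu$ has a density $g$. Its conjugate $\bar g$ has transform $e^{-\gamma\xi}\varphi(\xi)$. For $|y|<\gamma$,
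$$e^{y\xi}\varphi(\xi)=\frac{\sinh((\gamma+y)\xi)}{\sinh(2\gamma\xi)}\,\hat g(\xi)+\frac{\sinh((\gamma-y)\xi)}{\sinh(2\gamma\xi)}\,\hat{\bar g}(\xi).$$
The two ratios are the transforms of the Poisson kernels of the strip. These kernels depend continuously on $y$ in $L_1$. As $y\to\pm\gamma$, one is an approximate identity and the mass of the other tends to zero. Hence $F$ exists and is continuous. Its integrals over closed contours have zero transform, so it is holomorphic by Morera's theorem.

Assume C. Then $|\varphi(\xi)|\le Ce^{-\gamma|\xi|}$, and Fourier inversion extends $f$ to the open strip with $f(\cdot+iy)=F(-iy)$. This gives A. □

The empirical measure is always unbiased, so the proof must use the fact that $f_n$ is a function. That fact enters through compactness.

LEMMA 2. *Suppose that an estimate of bounded mass is unbiased for $|\theta|<2\delta$. Then there is a continuous polynomial map $Q:L_1\to L_1$ with the following properties.*

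A. *$Q(\tau_\theta f)=\tau_\theta f$ for $|\theta|<\delta$.*

B. *For every $g\in L_1$ and every compact interval $J$, the operator $v\mapsto Q'(g)(vI_J)$ is compact.*

PROOF. For $u\in\mathbb R^n$, write $u+s=(u_1+s,\ldots,u_n+s)$, and put
$$q(x;u)=\frac1{2\delta}\int_{-\delta}^{\delta}f_n(x+s;u+s)\,ds .$$
This estimate is unbiased for $|\theta|<\delta$. For all $u$ and $t$,
$$\int|q(x;u)|\,dx\le M,\qquad \int|q(x+t;u+t)-q(x;u)|\,dx\le \frac{M|t|}{\delta}. \tag{2}$$
The map $Q(v)=\int q(\cdot\,;u)\prod_iv(u_i)\,du$ is a continuous polynomial and satisfies A. Its derivative is $Q'(g)v=\int k_y\,v(y)\,dy$, where
$$k_y(x)=\sum_{j=1}^n\int q(x;u)\big|_{u_j=y}\prod_{i\ne j}g(u_i)\,du_i .$$
Shifting the variables of integration by $t$ and using (2), we obtain
$$\|\tau_{-t}k_{y+t}-k_y\|\le C\big(|t|+\|\tau_{-t}g-g\|\big),$$
where $C$ depends only on $n,M,\delta$ and $\|g\|$. Therefore
$$\|k_{y+t}-k_y\|\le\|\tau_{-t}k_{y+t}-k_y\|+\|k_y-\tau_{-t}k_y\|\to0\qquad(t\to0).$$
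So $\{k_y:y\in J\}$ is compact in $L_1$. The operator in B maps the unit ball into the closed absolutely convex hull of this set, which is also compact. □

We now prove Theorem 1. The method is a Lyapunov–Schmidt reduction. Deriving analyticity from translations and the implicit function theorem is a familiar device for differential equations (Angenent, 1990). See also Bona and Li (1997) on the analyticity of solutions of nonlinear convolution equations.

After translating the estimate, we may assume that Lemma 2 applies. If $\gamma=0$, let $S=(-\delta,\delta)$ and $F(\theta)=\tau_\theta f$. If $\gamma>0$, let $S$ be the closed strip and let $F$ be as in Lemma 1. In both cases
$$Q(F(\theta))=F(\theta),\qquad\theta\in S, \tag{3}$$
where for $\gamma>0$ we used the identity theorem and continuity.

Put $\theta_0=-i\gamma$, $g=F(\theta_0)$ and $L=Q'(g)$. Let $P$ be multiplication by the indicator of $J=[-R-1,R+1]$. Since $LP$ is compact, $I-LP$ is a Fredholm operator. Its null space has finite dimension, so there are $\xi_1,\ldots,\xi_r$ for which $\ell v=(\hat v(\xi_1),\ldots,\hat v(\xi_r))$ is injective on that null space. The operator
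$$v\mapsto\big((I-LP)v,\ \ell v\big)$$
from $L_1$ to $L_1\times\mathbb C^r$ is then injective and Fredholm. It therefore has a bounded left inverse $\Lambda$. Define
$$\Psi(v)=\Lambda\big(v-Q(v)+L(I-P)v,\ \ell v\big).$$
Then $\Psi'(g)=I$. By the inverse function theorem, $\Psi$ maps a neighborhood of $g$ biholomorphically onto a neighborhood of $\Psi(g)$. By (3),
$$\Psi(F(\theta))=\Lambda\big(L(I-P)F(\theta),\ \ell F(\theta)\big),\qquad\theta\in S. \tag{4}$$

The right-hand side of (4) extends holomorphically to a disc centered at $\theta_0$. Indeed, the coordinates $e^{i\theta\xi_j}\varphi(\xi_j)$ of $\ell F(\theta)$ are entire. Also, by the tail condition, $\theta\mapsto I_{J^c}f(\cdot-\theta)$ is bounded in $L_1$ and pointwise holomorphic on the rectangle $|\Re\theta|<1$, $|\Im\theta|<\beta$. By Cauchy's formula it is holomorphic as an $L_1$-valued map. It equals $(I-P)F(\theta)$ wherever both are defined, and the rectangle contains $\theta_0$.

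Apply $\Psi^{-1}$ to this extension. On a smaller disc centered at $\theta_0$, we get a holomorphic $L_1$-valued map that agrees with $F$ at the points of $S$. By the identity theorem, its Fourier transform is $e^{i\theta\xi}\varphi(\xi)$ throughout the disc. Take $\theta=-i\gamma'$ with $\gamma'$ slightly larger than $\gamma$. Lemma 1 gives $f\in\mathcal H_{\gamma'}$, and Theorem 1 is proved. □

## 3. Good densities: a converse.

In this section we turn the divergence in (1) into an estimate. Fix $\gamma>0$, and consider two conditions.

(C1) There are distinct points $z_1,\ldots,z_m$ with $\Im z_j=\gamma$ such that, for all large $\xi>0$,
$$\varphi(\xi)=\sum_{j=1}^m\varphi_j(\xi),\qquad\varphi_j(\xi)=e^{iz_j\xi}\sigma_j(\xi).$$
Here each $\sigma_j$ is smooth and nonzero, and $\sigma_j^{(k)}/\sigma_j=O(1/\xi)$ for every $k\ge1$.

(C2) For some $a>1$, the function $(1+|x|)^af(x)$ is uniformly continuous and lies between two positive constants.

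The first condition describes finitely many well-behaved singularities on the edge of the strip, and is assumed throughout this section. The second is used only to make the estimate proper.

A *trigonometric polynomial* is a finite linear combination of exponentials with arbitrary real frequencies. A *weight* is a trigonometric polynomial $w(s,t)$ in two variables. To each weight we attach the trigonometric polynomial
$$b_w(x)=\iint w(x-y,x-y')f(y)f(y')\,dy\,dy' .$$
With $D=(X_1-X_2,X_1-X_3)$ and $g\in L_1$, we have
$$\mathbf E_\theta\{w(D)\,g(x-X_1)\}=\big(g*(b_wf)\big)(x-\theta). \tag{5}$$
All estimates below are translation equivariant, so we compute their means at $\theta=0$.

Let $Z=\{z_1,\ldots,z_m,\bar z_1,\ldots,\bar z_m\}$. Fix $\eta>0$ so small that the $2m$ numbers $e^{i\eta z}$, $z\in Z$, are distinct and $\varphi(-l\eta)\ne0$ for $0\le l<2m$. Then $e_l(x)=e^{il\eta x}$ is attached to the weight $\omega_l(s,t)=e^{il\eta t}/\varphi(-l\eta)$.

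The next lemma is the only place where the divergence is used. It says that a weight can be uniformly small and still leave the singularities at full strength.

LEMMA 3. *If $f\notin\mathcal H_\gamma$, then for every $\epsilon>0$ there is a real weight $w$ with $|w|\le\epsilon$ on $\mathbb R^2$ and $b_w=1$ on $Z$.*

PROOF. We use Bochner's criterion (Rudin, 1962, Theorem 1.9.1). A continuous function $\phi$ is the transform of a finite measure if, for some $C$ and all finite sums,
$$\Big|\sum_l c_l\phi(t_l)\Big|\le C\sup_{s\in\mathbb R}\Big|\sum_l c_le^{it_ls}\Big| .$$
For $\psi(s)=\sum c_le^{it_ls}$ we have $(\psi*f)(z)=\sum c_l\varphi(-t_l)e^{it_lz}$. Suppose that, for some $z\in Z$, this were always bounded in modulus by $C\sup|\psi|$. Then $e^{\gamma\xi}\varphi(\xi)$ or $e^{-\gamma\xi}\varphi(\xi)$ would be the transform of a finite measure. These two statements are equivalent by conjugation, and contradict Lemma 1.

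Hence, given $A>0$, there are trigonometric polynomials $\psi_z$, $z\in Z$, with $|\psi_z|\le1$ on $\mathbb R$ and $|(\psi_z*f)(z)|\ge A$. Let $\psi=\sum_zU_z\psi_z$, where the $U_z$ are independent and uniform on $[-1,1]$. For each $z\in Z$, conditioning on the other coefficients shows that
$$\mathbf P\{|(\psi*f)(z)|<A/(4m)\}\le1/(4m).$$
We may therefore fix $\psi$ with $|\psi|\le2m$ on $\mathbb R$ and $|\psi*f|\ge A/(4m)$ on $Z$.

Solving a fixed Vandermonde system gives coefficients $c_l=O(1/A)$ with $\sum_{l<2m}c_le_l=1/(\psi*f)$ on $Z$. The weight $w=\psi(s)\sum c_l\omega_l$ is uniformly $O(1/A)$, and $b_w=(\psi*f)\sum c_le_l=1$ on $Z$. Since $b_{\bar w}(z)=\overline{b_w(\bar z)}$, the real part of $w$ has the same properties. Now take $A$ large. □

For $a\ge0$, put $\|g\|_a=\int(1+|x|)^a|g(x)|dx$, and note that $\|g*h\|_a\le\|g\|_a\|h\|_a$. Fix a real even Schwartz function $V$ with $\hat V=1$ on $[-1,1]$ and $\hat V=0$ off $[-2,2]$. Write $V_\lambda(x)=\lambda V(\lambda x)$. We next estimate the high frequencies of $f$ using very little mass.

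LEMMA 4. *Let $f\notin\mathcal H_\gamma$, $a\ge0$ and $\epsilon>0$. For every sufficiently large $\lambda$ there are real Borel functions $r(x;s,t)$ and $G(x)$ such that, for all $s,t$,*
$$|r(x;s,t)|\le G(x),\qquad\|G\|_a\le\epsilon,\qquad\int r(x;s,t)\,dx=0,$$
*and $\mathbf E_0\,r(x-X_1;D)=(f-V_\lambda*f)(x)$ almost everywhere.*

PROOF. Let $\mathcal N$ be the algebra of smooth functions, defined for large $\xi$, that are $O(1/\xi)$ together with each of their derivatives. By (C1), $\sigma_j'/\sigma_j\in\mathcal N$. Integrating and exponentiating, we get $\sigma_j(\xi+t)/\sigma_j(\xi)-1\in\mathcal N$ for each fixed $t$. Thus, for every trigonometric polynomial $b$ and all large $\xi$,
$$\widehat{bf}(\xi)=\sum_{j=1}^m\big(b(z_j)+\rho_j(\xi)\big)\varphi_j(\xi),\qquad\rho_j\in\mathcal N. \tag{6}$$
Apply this to $e_0,\ldots,e_{m-1}$. The matrix $(e_l(z_j))$ is invertible, so for large $\xi$,
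$$\varphi_j(\xi)=\sum_{l<m}c_{jl}(\xi)\,\widehat{e_lf}(\xi), \tag{7}$$
where each $c_{jl}$ is a constant plus a member of $\mathcal N$.

For $k\ge1$, Lemma 3 provides a real weight $w_k$ with $|w_k|\le\epsilon2^{-k}/(4\|V\|_a)$ such that $b_k=b_{w_k}$ equals one on $Z$. By (6) and (7), there are $\rho_{kl}\in\mathcal N$ and $\xi_k\ge1$ with
$$\varphi(\xi)-\widehat{b_kf}(\xi)=\sum_{l<m}\rho_{kl}(\xi)\,\widehat{e_lf}(\xi),\qquad\xi\ge\xi_k. \tag{8}$$

Let $\lambda=\lambda_1<\lambda_2<\cdots$ tend to infinity, with $\lambda_k>\xi_k$. Put $W_k=V_{\lambda_{k+1}}-V_{\lambda_k}$, and define $g_{kl}$ by $\hat g_{kl}=\hat W_k\,\rho_{kl}I_{(0,\infty)}$. We have $\|W_k\|_a\le2\|V\|_a$. The transform $\hat W_k$ vanishes on $[-\lambda_k,\lambda_k]$, and each of its derivatives is bounded independently of the choice of the $\lambda$'s. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|g_{kl}\|_a\le C\sum_{j=0}^{\lceil a\rceil+1}\Big(\int|\hat g_{kl}^{(j)}|^2\Big)^{1/2}\le \frac{C_k}{\sqrt{\lambda_k}},$$
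where $C_k$ does not depend on the $\lambda$'s. Moreover,
$$W_k*f=W_k*(b_kf)+2\Re\sum_{l<m}g_{kl}*(e_lf),$$
because both sides are real and, by (8), have the same transform on $(0,\infty)$. Define
$$r_k(x;s,t)=w_k(s,t)W_k(x)+2\Re\sum_{l<m}\omega_l(s,t)g_{kl}(x).$$
Then $\int r_k\,dx=0$, and (5) gives $\mathbf E_0r_k(x-X_1;D)=(W_k*f)(x)$. Also,
$$|r_k|\le G_k:=\sup|w_k|\cdot|W_k|+2\sum_{l<m}\frac{|g_{kl}|}{|\varphi(-l\eta)|}.$$
If each $\lambda_k$ is large enough, then $\|G_k\|_a\le\epsilon2^{-k}$. Take $r=\sum r_k$ and $G=\sum G_k$, with both set to zero on the null set where the latter series diverges. The means telescope in $L_1$ to $f-V_\lambda*f$. □

Removing bias by a telescoping series is a known idea (Rhee and Glynn, 2015). There, later terms require more simulation. Here all terms use the same three observations.

THEOREM 2. *Let $f$ be a density satisfying* (C1).

A. *If $f\notin\mathcal H_\gamma$, there is an unbiased estimate of bounded mass with $n=3$.*

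B. *If $f\notin\mathcal H_\gamma$ and* (C2) *holds, there is a proper unbiased estimate for all large $n$.*

C. *If $f\in\mathcal H_\gamma$ and $f$ has analytic tails of width greater than $\gamma$, there is no unbiased estimate of bounded mass for any $n$.*

PROOF. For A, take $a=0$ in Lemma 4 and use $V_\lambda(x-X_1)+r(x-X_1;D)$.

For C, the bound $\sigma_1'/\sigma_1=O(1/\xi)$ gives $|\varphi_1(\xi)|\ge e^{-\gamma\xi}\xi^{-C}$ for large $\xi$. Since $\widehat{e_lf}(\xi)=\varphi(\xi+l\eta)$, it follows from (7) that $e^{\gamma'\xi}\varphi(\xi)$ is unbounded for every $\gamma'>\gamma$. So $f\notin\mathcal H_{\gamma'}$, and Theorem 1 applies.

We turn to B. By (C2), there is $C_0\ge1$ with $f(x-y)\le C_0(1+|y|)^af(x)$. Consequently,
$$|g|*f\le C_0\|g\|_a\,f\qquad\text{for all }g. \tag{9}$$
Also, $\sup_x|f(x-y)/f(x)-1|\to0$ as $y\to0$. By dominated convergence, $(V_\lambda*f)/f\to1$ uniformly. Apply Lemma 4 with $\epsilon=1/(16C_0)$ and with $\lambda$ so large that $f/2\le V_\lambda*f\le2f$.

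We first make $r$ nonnegative. Let $G_+=G+G*G+G*G*G+\cdots$. Then $G_+=G+G_+*G$ and $\|G_+\|_a\le1/(8C_0)$. With convolution in the variable $x$, put
$$r_+=r-G_+*r+G_+ ,$$
and set $r_+=0$ on the null set where $G_+=\infty$. As $|r|\le G$, we have $r_+\ge0$. Its integral is $\int G_+$, whatever the data. Its mean is
$$\mathbf E_0r_+(x-X_1;D)=(f-u)(x),\qquad u=V_\lambda*f-G_+*V_\lambda*f .$$
By (9), $f/4\le u\le2f$. Since $\hat u$ vanishes off $[-2\lambda,2\lambda]$, we also have $U*u=u$ for $U=V_{2\lambda}$.

It remains to estimate $u$. Let $\mu$ be the median of $f$, and let $Y+\mu$ be the median of $N$ further observations, with $N$ odd. Let $\nu_N$ be the law of $Y$ at $\theta=0$. Then $Y\to0$ in probability as $N\to\infty$, and
$$\mathbf P_0\{|Y|>t\}\le\big(4\mathbf P_0\{|X_1-\mu|>t\}\big)^{N/2}\le(Ct^{1-a})^{N/2}.$$
So $|Y|^a$ is uniformly integrable over all large $N$. For $d=U-U*\nu_N$, it follows that
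$$\|d\|_a\le\mathbf E_0\|U-\tau_YU\|_a\to0 .$$
Fix $N$ with $\|d\|_a\le1/(16C_0)$, and let $g=u+d*u+d*d*u+\cdots$. By (9), $|g-u|\le f/4$, so $g\ge0$. Since $U*g=g$, we have $g*\nu_N=g-d*g=u$. Therefore
$$f_n(x)=r_+(x-X_1;D)+g(x-Y),\qquad n\ge N+3,$$
is nonnegative and unbiased. Its integral does not depend on the data, and so equals one. □

## 4. The exact boundary for some families.

Let $\mathcal P$ be the class of finite mixtures of densities of the form
$$c\prod_{j=1}^k\big((x-\mu_j)^2+s_j^2\big)^{-\alpha_j},\qquad \mu_j,\alpha_j\in\mathbb R,\quad s_j>0 .$$
These are the poly-$t$ densities of Drèze (1977), with exponents of either sign. The class contains all strictly positive rational densities and all finite mixtures of Student densities. It is dense in L1 among all densities.

Let $f\in\mathcal P$. Cut the plane along vertical half-lines running away from the real axis from the points $\mu_j\pm is_j$. Each component of $f$ is holomorphic on the cut plane and is $O(|z|^{-a})$ at infinity, for some $a>1$. By Liouville's theorem $f$ is not entire. It therefore continues to a widest strip $|\Im z|<\gamma$, with $0<\gamma<\infty$.

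Let $\Im z_0=\gamma$ and $\zeta=i(z-z_0)$. On a small quarter-disc below $z_0$, each component is a real power of $\zeta$ times a function holomorphic at $\zeta=0$. Group together the powers that differ by integers. By continuation, on the whole lower half-disc,
$$f(z)=A_0(\zeta)+\sum_p\zeta^{-p}A_p(\zeta). \tag{10}$$
Here the sum is finite, the exponents $p\notin\{0,-1,-2,\ldots\}$ are distinct modulo one, all the $A$'s are holomorphic at zero, and $A_p(0)\neq0$ for each $p$ in the sum. If the sum is not empty, we call $z_0$ a *nearest singularity*, and the largest $p$ its *order*. There are finitely many nearest singularities, and there is at least one because $\gamma$ is maximal.

THEOREM 3. *For $f\in\mathcal P$, the following are equivalent.*

A. *For some $n$, there is a proper unbiased estimate.*

B. *For some $n$, an estimate of bounded mass is unbiased on some open interval of values of $\theta$.*

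C. *Some nearest singularity of $f$ has order at least one.*

PROOF. Let $z_1,\ldots,z_m$ be the nearest singularities, with orders $p_1,\ldots,p_m$. The density $f$ has analytic tails of every width. By (10), $f\in\mathcal H_\gamma$ if and only if every $p_j<1$. Thus B implies C by Theorem 1 and the maximality of $\gamma$. Clearly A implies B.

To see that C implies A, we check the conditions of Theorem 2B. Condition (C2) holds because, for a suitable $a>1$, $(1+|x|)^af(x)$ is continuous and positive, with a finite positive limit at $\pm\infty$.

For (C1), note that (10) continues $f$ slightly beyond height $\gamma+\delta$, for small $\delta>0$, apart from upward slits from the $z_j$. Let $\xi\ge1$, and let $R$ be large. In $\int e^{i\xi z}f(z)dz$, rotate the two tails onto the vertical lines $\Re z=\pm R$, and raise the middle part to height $\gamma+\delta$. This leaves a loop around each slit. The rest of the contour lies in $\Im z\ge\gamma+\delta$. Its contribution is $O(e^{-(\gamma+\delta)\xi})$, and so is each derivative of that contribution.

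The $j$-th loop contributes $e^{iz_j\xi}\sigma_j(\xi)$, where
$$\sigma_j(\xi)=\frac1i\oint e^{\xi\zeta}f(z_j-i\zeta)\,d\zeta$$
and the path goes from $-\delta$ counterclockwise around zero and back. Watson's lemma for loop integrals (Olver, 1974, Chapter 4) states that, for $A$ holomorphic on $|\zeta|\le\delta$,
$$\frac1{2\pi i}\oint e^{\xi\zeta}\zeta^{-p}A(\zeta)\,d\zeta=\xi^{p-1}\Big(\frac{A(0)}{\Gamma(p)}+O(1/\xi)\Big).$$
The term $A_0$ contributes nothing. Hence $\sigma_j(\xi)\sim c_j\xi^{p_j-1}$ with $c_j\ne0$, and $\sigma_j^{(k)}(\xi)=O(\xi^{p_j-1-k})$. Absorbing the exponentially smaller remainder into $\sigma_1$ gives (C1). □

Here are some consequences.

A. Every strictly positive rational density has a proper unbiased estimate, since its singularities are poles.

B. Student's density with $\nu>0$ degrees of freedom has singularities of order $(\nu+1)/2$. It has a proper unbiased estimate if and only if $\nu\ge1$.

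C. Arbitrarily small contamination can change the answer in either direction. Mix Student's density with $\nu=1/2$, whose singularities are $\pm i/\sqrt2$, with a Cauchy density in any positive proportions. There is a proper unbiased estimate if the Cauchy scale is $1/2$, and none if it is $1$.

Theorem 1 also applies outside $\mathcal P$. The hyperbolic density $c\exp(-\sqrt{1+x^2})$ is analytic, symmetric and log-concave. It has analytic tails of every width, and lies in $\mathcal H_1$ but in no $\mathcal H_\gamma$ with $\gamma>1$. So it has no unbiased estimate of bounded mass.

The symmetric stable density with $\varphi(\xi)=e^{-|\xi|^\alpha}$ has a proper unbiased estimate if and only if $\alpha\ge1$. Indeed, for $\alpha<1$ it is given for $x\ne0$ by a convergent series $\sum_{k\ge1}c_k|x|^{-\alpha k-1}$ (Feller, 1971, Section XVII.6), so its tails are analytic. But $\varphi$ does not decay exponentially, so Theorem 1 excludes an estimate. The positive half follows from the definition of stability, with $n=2$. For $\alpha>1$, center at $(X_1+X_2)/2$ the stable density with scale $(1-2^{1-\alpha})^{1/\alpha}$. For $\alpha=1$, use the uniform density between $X_1$ and $X_2$, since every convex combination of them has the law of $X_1$.

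## 5. Remarks on variable kernel estimates and on the tails.

Neither the bound on the mass nor the condition on the tails can be removed from Theorem 1. The first fact is shown by the estimate studied by Devroye and Lugosi (2000),
$$f_{n,H(x)}(x)=\frac1{nH(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{H(x)}\Big),\qquad H(x)=H(x;X_1,\ldots,X_n).$$
Following Sain and Scott (1997), they use a zero-bias bandwidth that requires full knowledge of the density. When only the location is unknown, the data can supply a zero-bias bandwidth. The next theorem covers all of their convex densities, taken to vanish at the endpoints. It makes no claim about the variance.

THEOREM 4. *Let $K$ be a continuous symmetric density that vanishes off $[-1,1]$. Let $f$ be bounded, lower semicontinuous and compactly supported. For every $n\ge3$, there is a Borel function $H:\mathbb R^{n+1}\to(0,\infty)$ for which $f_{n,H(x)}(x)$ is unbiased.*

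PROOF. We may assume that $[0,1]$ is the smallest closed interval carrying $f$, and that $f\le B$. Put $c_0=n^{-1}\max_{t>0}tK(t)$.

If $x$ is not a data point, then $f_{n,h}(x)$ is continuous in $h$, vanishes for $h\le\min_i|x-X_i|$, and is at least $c_0/|x-X_3|$ for some $h$. Thus any estimate $q$ with
$$0\le q(x)\le c_0/|x-X_3| \tag{11}$$
equals $f_{n,H(x)}(x)$ off the data points. It suffices to let $H(x)$ be the least $h\ge\min_i|x-X_i|$ with $f_{n,h}(x)\ge q(x)$, which is a Borel choice. At the data points, put $H=1$.

We look for $q$ in the equivariant form
$$q(x)=\sum_k\frac{I_{\{X_2-X_1\in A_k\}}}{\pi_k}\,g_k(x-X_1)\,\kappa_k(x-X_3).$$
Here the $A_k$ are disjoint intervals, $\pi_k=\mathbf P\{X_2-X_1\in A_k\}>0$, the $g_k$ are continuous with $0\le g_k\le1$, and the $\kappa_k$ are densities with $\kappa_k(t)\le c_0\pi_k/|t|$. Then (11) holds. At $\theta=0$, the $k$-th term has the continuous mean
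$$v_k=(g_k*\nu_k)\,(\kappa_k*f),$$
where $\nu_k$ is the law of $X_1$ given $X_2-X_1\in A_k$.

Suppose that $k-1$ terms have been chosen, that their intervals lie to the left of some point less than one, and that $r=f-\sum_{j<k}v_j\ge0$. If $\int r=0$, stop. Otherwise, as $r$ is lower semicontinuous, there is a continuous $u$ with $0\le u\le r$ and
$$\int uf\ge\int u^2\ge\frac34\int r^2\ge\frac34\Big(\int r\Big)^2 .$$
Put $\eta=(\int r)^2/12$ and $g_k=(u-\eta)_+/B$. Take $\epsilon>0$ so small that $u$ varies by at most $\eta$ over distances up to $\epsilon$, and that $(1-\epsilon,1)$ misses the earlier intervals. Let $A_k=(1-\epsilon,1-\epsilon']$, with $\epsilon'>0$ small enough that $\pi_k>0$. Then $\nu_k$ is carried by $[0,\epsilon]$. Since $1/t$ is not integrable at zero, $\kappa_k$ can also be chosen with support in $[0,\epsilon]$.

Now $(u-2\eta)/B\le g_k*\nu_k\le u/B$ and $\kappa_k*f\le B$. Hence $v_k\le u\le r$, and
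$$\int v_k\ge\frac1B\Big(\int uf-3\eta\Big)\ge\frac1{2B}\Big(\int r\Big)^2 .$$
The integral of the remainder therefore tends to zero, and $\sum v_k=f$ almost everywhere. □

The integral of this estimate has mean one, and by Theorem 1 it is unbounded. So bounded mass cannot be replaced by bounded expected mass.

For the tails, let $f_0$ be the density with $\hat f_0(\xi)=(1-|\xi|)_+$, and consider the density
$$f(x)=\frac34f_0(x)+\sum_{k\ge1}2^{-k-2}f_0(x-k)\big(1+\cos(10^kx)\big).$$
Since $|\varphi(10^k)|=2^{-k-3}$, it is not even of bounded variation. Put $b(x)=f_0(x/2)$. Then $\varphi\ne0$ on the support of $\hat b$, and $\widehat{bf_0}>0$ on $[-1,1]$. By Wiener's lemma there are real $\psi,g\in L_1$, with transforms vanishing off $[-1,1]$, such that $\psi*f=b$ and $g*(bf_0)=f_0$. Let $g_k(x)=2g(x)\cos(10^kx)$, and take
$$f_2(x)=V(x-X_1)+\sum_{k\ge1}\psi(X_1-X_2-k)\,g_k(x-X_1).$$
This estimate has bounded mass, because $\sum_k|\psi(s-k)|\le\|\psi\|+\|\psi'\|<\infty$. The frequency bands are disjoint, so the $k$-th term of the sum has mean $2^{-k-2}f_0(x-k)\cos(10^kx)$ at $\theta=0$. The first term supplies the rest of $f$. Thus $f_2$ is unbiased.

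This last estimate is not proper. We do not know whether the tail condition in Theorem 1 can be dropped for proper estimates, and we have no criterion that covers all densities.
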